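# Sharp Recovery Thresholds for Doubly-Unlinked Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In doubly-unlinked regression, one unknown permutation separates the responses from their covariates and another separates them from the sites of a latent process. Burman, Choudhury and Dey (2026) let the same pair act in $B$ blocks of size $K$. They state that the pair is recoverable when the signal-to-noise ratio is at least of order $K^a$ with $a>1$. We show that this condition is neither necessary nor sufficient, and we find the threshold. For uniformly sampled sites and any Hölder latent field, exact recovery of both permutations has a sharp transition at
$$B\log\big(1+\min\{\gamma_X,\gamma_S\}\big)=4\log K,$$
where $\gamma_X$ and $\gamma_S$ are explicit signal-to-noise ratios for the two links. Least squares attains the threshold without knowing the coefficient, the field or its covariance. For arbitrary covariance matrices we also bound the error of maximum likelihood at every signal strength. This gives necessary and sufficient conditions for recovery when $K$ is fixed.

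## 1 Introduction

Shuffled regression asks what can be learned when responses have been separated from their covariates. With spatial or temporal data, the responses may also be separated from the sites at which they were recorded. Burman, Choudhury and Dey (2026), henceforth BCD, introduced a model for this double loss. Its block form is
$$Y_{bi}=\beta X_{b,\pi_X(i)}+W(s_{b,\pi_S(i)})+\tau Z_{bi},\qquad b\le B,\ i\le K, \tag{1}$$
where $W$ is a latent process and $\pi_X,\pi_S$ are unknown permutations. Their Theorem 1 states that maximum likelihood recovers the pair, with error exponentially small in $B$, when the signal-to-noise ratio (SNR) is $\Omega(K^a)$ for some $a>1$.

A single broken link is well understood. For $W=0$ and $B=1$, Pananjady et al. (2018) showed that a polynomial SNR is needed, and Lufkin et al. (2024) located the threshold at $K^4$. For general $B$ and known $\beta$, the problem is database alignment, with threshold $B\log(1+\beta^2/\tau^2)=4\log K$ (Cullina et al. 2018; Dai et al. 2019; Kunisky and Niles-Weed 2022). Han et al. (2023) obtain minimax rates in Frobenius loss for a permutation acting on a covariance matrix.

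Two broken links amount to aligning three databases, and here the closest work is Wang and Hu (2026). For a known law, they determine the exact recovery threshold under weak dependence. They also show that under strong dependence, joint recovery can be strictly harder than recovering each permutation given the other. They conjecture the general Gaussian threshold and prove it for equal correlations and in several further cases. In (1) the dependence can have any strength. Moreover, the law of a record given $W$ is unknown, generally non-Gaussian, and different in each block.

We make three contributions. First, we correct and strengthen Theorem 1 of BCD for arbitrary covariances. The SNR requirement is removed, and a missing condition on the covariance is identified.

Second, in our main result, we determine the sharp threshold for joint recovery when $K$ grows and the sites are sampled as in the simulations of BCD. For every Hölder field, recovering both links is no harder, to first order, than recovering the harder link with everything else known.

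Third, we evaluate the threshold for stationary Gaussian fields. For large cells it depends on the kernel only through its variance.

Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses them. All proofs are in the supplement.

## 2 Background and Problem Setup

**Notation.** Let $n=KB$. For a permutation $\pi$ of $\{1,\dots,K\}$, define the $n\times n$ matrix $\Pi_\pi$ by $(\Pi_\pi x)_{bi}=x_{b,\pi(i)}$. Vector norms are Euclidean. "With high probability" means with probability tending to one.

**Formal Problem Setup.** We observe $X$, $Y$ and the sites. The covariate is scaled to unit variance.

**Assumption 1 (Data generation).** The $X_{bi}$ and $Z_{bi}$ are independent standard normal variables, independent of $W$, and $\tau>0$.

For fixed sites and a centered Gaussian process $W$, let $\Sigma=\operatorname{Cov}\big((W(s_{bi}))_{b,i}\big)+\tau^2I_n$ and $\Sigma_\rho=\Pi_\rho\Sigma\Pi_\rho^\top$. Then $Y\mid X\sim\mathcal N(\beta\Pi_{\pi_X}X,\Sigma_{\pi_S})$. With $\Sigma$ known, the maximum likelihood estimator (MLE) of BCD minimizes
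$$(Y-\beta'\Pi_\pi X)^\top\Sigma_\rho^{-1}(Y-\beta'\Pi_\pi X)$$
over $(\pi,\rho,\beta')$.

**Block Sampling Structure.** The sharp threshold is proved for the following design.

**Assumption 2 (Sampling).** The cells $\mathcal D_1,\dots,\mathcal D_B$ are distinct cubes of a grid of side $L$ in $\mathbb R^d$, with $d$ fixed. The site $s_{bi}$ is uniform on $\mathcal D_b$. The sites are independent of each other and of $(X,Z,W)$.

Fix $\alpha\in(0,1]$ and let $M\ge\tau$. Let $\mathcal F$ be the class of functions with $|f|\le M$ and $|f(s)-f(s')|\le M(\|s-s'\|/L)^\alpha$ within each cell. The least squares estimator is
$$(\hat\pi,\hat\rho,\hat\beta,\hat f)\in\operatorname*{arg\,min}_{\pi,\ \rho,\ \beta'\in\mathbb R,\ f\in\mathcal F}\ \sum_{b,i}\big(Y_{bi}-\beta'X_{b,\pi(i)}-f(s_{b,\rho(i)})\big)^2. \tag{2}$$

## 3 Theoretical Guarantees

**Signal-to-Noise Ratios.** Let $\kappa$ be the condition number of $\Sigma$, and put
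$$\gamma_0=\frac{\beta^2}{\lambda_{\max}(\Sigma)},\qquad \mathcal A(\rho)=\frac{\det(\Sigma)^{1/2}}{\det\big((\Sigma+\Sigma_\rho)/2\big)^{1/2}} .$$
The SNR of BCD is $\gamma_0/\kappa$. The number $\mathcal A(\rho)$ is the Hellinger affinity of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma_\rho)$.

Under Assumption 2, and given $W=w$, each link has its own ratio:
$$\gamma_X=\frac{\beta^2}{\tau^2},\qquad (1+\gamma_S)^{-B/2}=\prod_{b=1}^B\mathbb E\exp\Big(-\frac{(w(s_{b1})-w(s_{b2}))^2}{4\tau^2}\Big).$$
If each $w(s_{b1})$ were normal with variance $\sigma^2$, then $\gamma_S$ would equal $\sigma^2/\tau^2$.

**Rates for Recovery.** We begin in the setting of Theorem 1 of BCD.

**Theorem 1.** *Let Assumption 1 hold with fixed sites and centered Gaussian $W$. For all $K\ge2$, $B\ge1$ and $\beta$, the following hold.*

*(a) The MLE differs from $(\pi_X,\pi_S)$ with probability at most*
$$\sqrt{2\kappa}\,\Big[8K^2(1+\gamma_0/2)^{-B/2}+\sum_{\rho\ne\mathrm{id}}\mathcal A(\rho)\Big].$$

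*(b) A maximizer $\tilde\pi$ of $|\langle Y,\Pi_\pi X\rangle|$ satisfies $\mathbb P(\tilde\pi\ne\pi_X)\le4K^2(1+\gamma_0)^{-B/2}$.*

*(c) Every estimator of the pair, even one given $\beta$, has worst-case error at least*
$$\tfrac14\max\Big\{(1+\kappa\gamma_0)^{-B},\ \max_{\rho\ne\mathrm{id}}\mathcal A(\rho)^2\Big\}.$$

*(d) Let $K$ be fixed and $B\to\infty$, with the spectrum of $\Sigma$ bounded away from $0$ and $\infty$. Some estimator has worst-case error tending to zero if and only if*
$$B\beta^2\to\infty\quad\text{and}\quad\min_{\rho\ne\mathrm{id}}\|\Sigma_\rho-\Sigma\|_F\to\infty .$$
*In that case the MLE is such an estimator.*

The proof is in Section S1.2. The first term in (a) is $O(K^2(\mathrm{SNR}/2)^{-B/2})$, and it decays exponentially in $B$ at any fixed positive SNR.

The second term cannot be dropped, so Theorem 1 of BCD does not hold as stated. Take $K=2$, sites $(b,0)$ and $(b,1)$ in the plane, and any isotropic kernel. By reflection, $\Sigma_\rho=\Sigma$ for the transposition $\rho$. Hence $\pi_S$ is unidentifiable for every $\beta$ and $B$. The gap is in Case 2 of their proof, which treats positivity of a difference as implying that one of its two terms is large.

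The estimator in (b) solves two linear assignment problems and does not use $\Sigma$. When it succeeds, ordinary least squares agrees with its linked-data version, whose variance given $X$ is at most $\lambda_{\max}(\Sigma)/\|X\|^2$. Thus $\beta$ can be estimated at rate $n^{-1/2}$ whenever the bound in (b) vanishes and $\lambda_{\max}(\Sigma)$ is bounded. The condition $\log\mathrm{SNR}>1$ in Theorem 2 of BCD is not needed.

**The Sharp Threshold.** We now let $K\to\infty$. The quantities $B,L,M,\beta,\tau$ and $w$ may all depend on $K$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, condition on $W=w$, and fix $\varepsilon\in(0,1)$.*

*(a) Suppose that $w\in\mathcal F$, $BM/\tau=K^{o(1)}$ and $|\beta|/\tau\le K^{O(1)}$. If*
$$B\log(1+\min\{\gamma_X,\gamma_S\})\ge4(1+\varepsilon)\log K,$$
*then the estimator (2) satisfies $(\hat\pi,\hat\rho)=(\pi_X,\pi_S)$ with high probability.*

*(b) Let $t\in\{X,S\}$, and suppose that $B\log(1+\gamma_t)\le4(1-\varepsilon)\log K$. If $\pi_t$ is uniformly distributed, then every estimator of it is correct with probability $o(1)$. This holds even if $\beta$, $\tau$, $w$ and the other permutation are revealed.*

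The proof is in Section S1.3. Part (b) adapts the converse of Cullina et al. (2018). The main work is in (a), because $m$ rows with both links wrong can be rematched in about $(m!)^2$ ways, against $m!$ for one link. We compare candidates by tests that weight singly and doubly wrong rows differently. We then use the sharp Nash inequality to show that doubly wrong rows never determine the threshold, whatever the field.

For a stationary field, the random quantity $\gamma_S$ has a deterministic limit.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\tau$ fixed. Let $W$ be a continuous centered stationary Gaussian field with a fixed covariance $C$. Assume that $C(0)=\sigma^2>0$, that $C(0)-C(h)=O(\|h\|^{2\alpha'})$ for some $\alpha'>\alpha$, and that $C(h)\to0$ at infinity. Let $L\ge1$ be fixed or tend to infinity, with $BL=K^{o(1)}$ and $|\beta|\le K^{O(1)}$. Take $M=L\log K$.*

*Then both conclusions of Theorem 2 hold unconditionally, with $\gamma_S$ replaced by a constant $\bar\gamma>0$. For fixed $L$,*
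$$\log(1+\bar\gamma)=-2\,\mathbb E\log\Big[L^{-2d}\iint_{\mathcal D_1^2}e^{-(W(s)-W(s'))^2/(4\tau^2)}\,ds\,ds'\Big].$$
*For $L\to\infty$ we have $\bar\gamma=\sigma^2/\tau^2$, so the critical number of blocks is*
$$B^*=\frac{4\log K}{\log\big(1+\min\{\beta^2,\sigma^2\}/\tau^2\big)} .$$

The proof is in Section S1.4. The hypotheses cover every Matérn kernel, for small enough $\alpha$. A constant signal therefore suffices with $O(\log K)$ blocks, while no value of $\beta$ suffices with too few blocks. If $\beta$ and $\Sigma$ are known, maximum likelihood also attains this threshold, because it is the Bayes rule for uniform permutations.

**Limitations.** The estimator (2) searches over pairs of permutations, and we make no claim about its running time. We have not shown that the MLE with unknown $\beta$ attains the constant $4$. For arbitrary fixed sites and growing $K$, the bounds in Theorem 1 need not match.

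## 4 Discussion

The two links draw on different information. The coefficient governs $\pi_X$, and the variation of the field within cells governs $\pi_S$.

This matters for masking. Jensen's inequality gives
$$B\log(1+\gamma_S)\le\tau^{-2}\sum_b\operatorname{Var}w(s_{b1}).$$
For a fixed Lipschitz field on the unit square divided into $B$ cells, with $\tau$ fixed, the right side is bounded. By Theorem 2(b), $\pi_S$ then cannot be recovered exactly as $K\to\infty$, however many blocks are released. On a growing domain, by contrast, Theorem 3 shows that reusing a mask in a logarithmic number of blocks reveals it.

---

# SUPPLEMENTARY MATERIAL

## S1 Proofs

### S1.1 Propositions used in Theorems

Here and in Section S1.3 we condition on $W=w$ and rescale so that $\tau=1$. Define vectors in $\mathbb R^B$ by
$$x_i=(\beta X_{bi})_b,\qquad v_i=(w(s_{bi}))_b,\qquad z_i=(Z_{bi})_b .$$
These are three independent i.i.d. families. We may therefore relabel so that both true permutations are the identity. The response in *row* $i$ is then $y_i=u_i+z_i$, where $u_i=x_i+v_i$.

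Let $\phi_\theta$ be the density of $\mathcal N(0,I_B/\theta)$. For a candidate $(\pi,\rho)$, put
$$u_i'=x_{\pi(i)}+v_{\rho(i)},\qquad R_i=\frac{\phi_1(y_i-u_i')}{\phi_1(y_i-u_i)},\qquad D(\pi,\rho)=\sum_i\log R_i .$$
Row $i$ is *wrong* of type $X$, $S$ or $XS$ if it is moved by $\pi$ only, by $\rho$ only, or by both. Its *donors* are those of $\pi(i),\rho(i)$ that differ from $i$.

Let $k(a)=e^{-\|a\|^2/8}$, so that $\mathbb E[R_i^{1/2}\mid x,v]=k(u_i-u_i')$. Put
$$\gamma=\min\{\gamma_X,\gamma_S\},\qquad q=(1+\gamma)^{-B/4}.$$
The definition of $\gamma_S$ and a Gaussian integral give
$$\mathbb E\,k(v_1-v_2)^2\le q^2,\qquad \mathbb E\,k(x_1-x_2+a)^2\le q^2\quad\text{for all }a\in\mathbb R^B. \tag{3}$$

For a random vector $U$ and $\eta\in[0,1)$, define
$$G(y)=\mathbb E\big[\phi_1(y-U)\,\phi_{1-\eta}(y-U)^{-1/2}\big],\qquad c_\eta(U)=\|G\|_{L^2(\mathbb R^B)} .$$
With $U'$ an independent copy of $U$, integration in $y$ gives
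$$c_\eta(U)^2=(1-\eta^2)^{-B/2}\,\mathbb E\,e^{-(1+\eta)\|U-U'\|^2/8}. \tag{4}$$

**Proposition 1.** *Let $\eta=\min\{1/5,\ \gamma/(2+2\gamma)\}$. Then $c_\eta(u_1)\le q$.*

*Proof.* In this proof $\pi$ denotes the number $3.14\ldots$. Let $V,V'$ be independent copies of $w(s_{b1})$, and set
$$\psi_b(r)=\mathbb E\,e^{-(V-V')^2/(4r)},\qquad N_b(r)=\frac r{\psi_b(r)^2},\qquad N(r)=\prod_bN_b(r)^{1/B}.$$
Then $N(1)=1+\gamma_S$.

Let $f_r$ be the density of $V$ plus an independent $\mathcal N(0,r)$ variable. We have $N_b(r)=1/(4\pi\|f_r\|_2^4)$, and the heat equation gives $\frac d{dr}\|f_r\|_2^2=-\|f_r'\|_2^2$. By Nash's inequality (Lemma 2),
$$N_b'(r)=\frac{\|f_r'\|_2^2}{2\pi\|f_r\|_2^6}\ge\frac{8\pi}{27}>0.93 .$$
Also $\psi_b(r)\le\psi_b(1)^{1/r}$ for $r\ge1$, by Jensen's inequality. Since geometric means are superadditive, we obtain for $r\ge1$
$$N(r)\ge1+\gamma+0.93(r-1),\qquad N(r)\ge r(1+\gamma)^{1/r}. \tag{5}$$

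Put $r_0=2/(1+\eta)$ and $r=r_0+\gamma$. Integrating out the Gaussian part of $u_1$ in (4), and using that $N$ increases,
$$c_\eta(u_1)^{-4/B}=(1-\eta^2)\frac{N(r_0+\gamma_X)}{r_0}\ge(1-\eta^2)\frac{N(r)}{r_0}.$$
We show that the right side is at least $1+\gamma$.

**Case 1: $\gamma\ge2/3$.** Here $\eta=1/5$, $(1-\eta^2)/r_0=0.576$, and $r-1=\frac23+\gamma\ge\frac45(1+\gamma)$. The first bound in (5) gives $N(r)\ge1.744(1+\gamma)$. The claim follows because $0.576\cdot1.744>1$.

**Case 2: $\gamma<2/3$.** Here $1+\gamma=1/(1-2\eta)$, and
$$(1-\eta^2)\frac r{r_0}=(1+\gamma)(1-\eta)(1+\eta^3),\qquad\frac1r=\frac{1-3\eta^2-2\eta^3}{2(1+\eta^3)} .$$
By the second bound in (5), it suffices to show that for $0\le\eta\le1/5$,
$$(1-3\eta^2-2\eta^3)\cdot\tfrac12\log\frac1{1-2\eta}\ \ge\ (1+\eta^3)\log\frac1{(1-\eta)(1+\eta^3)} .$$
Since $\frac12\log\frac1{1-2\eta}\ge\eta+\eta^2+\frac43\eta^3+2\eta^4$, the left side is at least
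$$\eta+\eta^2-\tfrac53\eta^3-3\eta^4-6\eta^5-\tfrac{26}3\eta^6-4\eta^7\ \ge\ \eta+\eta^2-\tfrac83\eta^3 .$$
Since $(1+\eta^3)\log(1+\eta^3)\ge\eta^3$, the right side is at most
$$\eta+\frac{\eta^2}2+\frac{\eta^3}3+\frac{5\eta^4}{4(1-\eta)}-\eta^3\ \le\ \eta+\frac{\eta^2}2-\frac{\eta^3}3 .$$
The difference is at least $\eta^2(\frac12-\frac73\eta)\ge0$. ∎

**Proposition 2 (Likelihood margin).** *Suppose that $q\le K^{-1-\varepsilon}$. With high probability, every candidate with $m\ge1$ wrong rows has $D(\pi,\rho)<-m$.*

The proof uses pairwise tests in the manner of Birgé (1983). The splitting into halves in Step 5 plays the role of the fractional power in Gallager (1965). Wang and Hu (2026) also charge short cycles to the count of alignments, as Step 6 does.

*Proof.* An *orbit* of a candidate is an orbit of size at least two of the group generated by $\pi$ and $\rho$. Both $D$ and the number of wrong rows add over orbits. It therefore suffices to treat candidates with a single orbit.

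**Step 1: Reduction to tests.** All the notions above make sense for a candidate $\omega'$ relative to another candidate $\omega$, after relabeling so that $\omega$ is the identity. Exchanging $\omega$ and $\omega'$ inverts $\pi$ and $\rho$. It therefore preserves orbits, types, and cycles viewed as sets.

For each orbit $A$ we will construct a statistic $\Lambda_A(\omega,\omega')$ with two properties.

1. $\Lambda_A(\omega',\omega)=1/\Lambda_A(\omega,\omega')$.
2. If $\omega$ is true, the probability that $\Lambda_A(\omega,\omega')\ge1$ for some $\omega'$ and some orbit $A$ of size $m$ is at most $p_m=(C_\varepsilon K^{-\varepsilon/2})^m$.

To see that this suffices, let the truth $\omega$ be uniform and draw $\omega'$ from the posterior, with $\beta$ and $w$ known. Given the data, $\omega$ and $\omega'$ are exchangeable. If they have a relative orbit of size $m$, then by property 1 one of the two statistics for that orbit is at least one. By property 2 this has probability at most $2p_m$.

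Summing over $m\ge2$ shows that the truth has posterior mass at least $1/2$ with high probability. On that event, a single-orbit candidate of size $m$ with $D\ge-m$ has posterior mass at least $e^{-m}/2$. By Markov's inequality, such a candidate exists with probability at most $\sum_{m\ge2}4e^mp_m=o(1)$. By symmetry, the conclusion holds for each fixed truth.

The statistics below involve only the restrictions of the candidates to $A$. So we count only candidates whose single orbit is $A$. Let $m=|A|$, and let $T\subseteq A$ be the set of rows of type $XS$.

**Step 2: Small or simple orbits.** If $m<4/\varepsilon$ or $T=\emptyset$, take $\Lambda_A=\prod_{i\in A}R_i^{1/2}$. Property 1 is immediate.

Each $x_j$ and each $v_j$ occurs in at most two of the factors $k(u_i-u_i')$. Lemma 1 and (3) therefore give $\mathbb E\Lambda_A\le q^m$. For $m<4/\varepsilon$ there are at most $K^mm!\le(4K/\varepsilon)^m$ candidates. If $T=\emptyset$, the orbit is one cycle of one permutation, and there are at most $2K^m$ candidates. Markov's inequality gives property 2 in both cases.

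From now on, $m\ge4/\varepsilon$ and $T\ne\emptyset$.

**Step 3: Contraction.** Start with $T_0=T$. From each $i\in T_0$, follow $\pi$ until it first returns to $T_0$, say at $j$. This defines an $X$-arc $i\to j$, which *carries* the rows passed on the way. Define $S$-arcs in the same way using $\rho$. The resulting digraph is connected, with all in-degrees and out-degrees equal to two.

While $|T_0|\ge2$ and some vertex has a loop, remove the smallest such vertex $i$ from $T_0$. By connectedness, $i$ has only one loop. Merge its other two arcs, and let the merged arc also carry $i$ and the rows of the loop. At the end, each row of $A\setminus T_0$ is carried by exactly one arc. Call $\min T_0$ the *root*, and let $T_1$ be the rest of $T_0$.

For an $X$-arc $i\to j$ carrying $\ell\ge1$ rows, call $\xi=x_{\pi(i)}$ its start and $\xi'=x_j$ its end. Define the kernel
$$Q(\xi,\xi')=\mathbb E\Big[\prod_{a\text{ carried}}R_a^{1/2}\ \Big|\ \xi,\xi'\Big],$$
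and treat $S$-arcs likewise. Apart from $\xi$ and $\xi'$, the variables in this product occur in no other row.

As an operator on $L^2$ of the law of $\xi$, the kernel satisfies $\|Q\|_{\rm HS}\le q^\ell$. For the initial arcs, this follows from (3) and submultiplicativity. Suppose next that $i$ is removed because of an $X$-loop; the case of an $S$-loop is treated below. The loop carries at least one row, since $\pi(i)\ne i$. If $Q_0$ is its kernel, then row $i$ and the loop together contribute the kernel
$$(v,v')\mapsto\mathbb E\big[k(x_1-x_2+v-v')\,Q_0(x_2,x_1)\big].$$
By Cauchy–Schwarz, its Hilbert–Schmidt norm is at most $(\mathbb E\,k(u_1-u_2)^2)^{1/2}\|Q_0\|_{\rm HS}$. By (3) this is at most $q\|Q_0\|_{\rm HS}$. For an $S$-loop the same bound holds with $x$ and $v$ exchanged. Composing with the two merged arcs proves the claim by induction.

For each arc carrying $\ell\ge1$ rows, define
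$$h=\sum_{j\ge0}\Big(\frac{Q+Q^*}{4q^\ell}\Big)^j\mathbf 1 .$$
The series converges in $L^2$, and $h\ge1$. Since $(Q+Q^*)h\le4q^\ell h$,
$$\mathbb E\big[Q(\xi,\xi')\,h(\xi)/h(\xi')\mid\xi'\big]\le4q^\ell . \tag{6}$$

**Step 4: The test.** Take $\eta$ from Proposition 1. Let $G$ and $c=c_\eta(u_1)$ correspond to $U=u_1$, and put $g(u,y)=c^2\phi_{1-\eta}(y-u)/G(y)^2$. For every nonnegative $F$ we have $\mathbb E[g(u_1,y_1)^{-1/2}F(y_1)]=c^{-1}\int FG^2$. Hence, for every fixed $u'$,
$$\mathbb E\,g(u_1,y_1)^{-1/2}=\mathbb E\big[g(u_1,y_1)^{-1/2}g(u',y_1)\big]=c\le q. \tag{7}$$
Define
$$\Lambda_A=\prod_{\text{arcs with }\ell\ge1}\frac{h(\xi)}{h(\xi')}\ \prod_{i\in A\setminus T_0}R_i^{1/2}\ \prod_{i\in T_1}\Big(\frac{g(u_i',y_i)}{g(u_i,y_i)}\Big)^{1/2}.$$
Exchanging the two candidates preserves $T_0$ and the root, and it exchanges $u_i$ with $u_i'$. It reverses each arc, exchanging $\xi$ with $\xi'$ and $Q$ with $Q^*$, so $h$ is unchanged. This proves property 1.

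**Step 5: Two acyclic halves.** The digraph is strongly connected, and it has no loops if $T_1\ne\emptyset$. As in the proof of Brooks' theorem by Lovász (1975), order $T_1$ by decreasing directed distance to the root. Each vertex then has at most one earlier out-neighbor. Color the vertices in this order with two colors, so that each differs from its earlier out-neighbor. This partitions $T_1$ into sets $H_1,H_2$ within which all arcs point forward.

For $H\in\{H_1,H_2\}$, let $\Xi_H$ be $\Lambda_A$ with its last product replaced by
$$\prod_{i\in T_1}g(u_i,y_i)^{-1/2}\prod_{i\in H}g(u_i',y_i).$$
Then $\Xi_{H_1}\Xi_{H_2}=\Lambda_A^2$. So $\Lambda_A\ge1$ implies
$$\Xi_H\ge m^{2|H|-|T_1|}\quad\text{for some }H\in\{H_1,H_2\}. \tag{8}$$

We claim that $\mathbb E\,\Xi_H\le4^mq^{m-1}$. First integrate the interior variables of each arc, which leaves its kernel $Q$. Next let $i$ be the first remaining vertex of $H$. No arc enters $i$ from a remaining vertex of $H$. If an incoming arc carries rows, its start therefore occurs in no other factor, and (6) removes the arc. After this, $(x_i,v_i,z_i)$ occurs only in $g(u_i,y_i)^{-1/2}g(u_i',y_i)$, which integrates to $c$ by (7).

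Continue in this way through $H$. Then remove the other arcs by (6) and the vertices of $T_1\setminus H$ by (7). Every row except the root has contributed a factor of at most $4q$, which proves the claim.

**Step 6: Counting.** Give each row of $A$ one of seven labels: type $X$, type $S$, removed for an $X$-loop, removed for an $S$-loop, root, in $H$, or in $T_1\setminus H$. The variable $\Xi_H$ is determined by $A$, the labels, and the donors of the rows in $(A\setminus T_0)\cup H$. It does not involve the donors of the other rows, because the start of an arc can be found by tracing back from its end.

If $i$ was removed for an $X$-loop, it was the last vertex of $T_0$ on its $\pi$-cycle. That cycle therefore avoids the final $T_0$ and contains no other row with the same label. So $\pi(i)$ is determined by closing the cycle, and only $\rho(i)$ must be specified. The same applies to $S$-loops.

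Thus each row outside $T_0$ needs one donor and each row of $H$ needs two. Given $A$ and the labels, there are at most $m^{m-|T_0|+2|H|}$ distinct variables $\Xi_H$. By Markov's inequality, the probability that any of them satisfies (8) is at most
$$\binom Km7^m\,m^m\,4^mq^{m-1}\le(28e)^mK^{1+\varepsilon-\varepsilon m}\le\big(28eK^{-\varepsilon/2}\big)^m .$$
This proves property 2. ∎

**Proposition 3.** *Let $U_1,\dots,U_K$ be i.i.d. in $\mathbb R^B$, and suppose that $\Psi=\mathbb E\,k(U_1-U_2)^2\ge K^{-2+2\varepsilon}$. We observe the $U_i$ and $y_i=U_{\pi(i)}+z_i$, with $\pi$ uniform. Then every estimator of $\pi$ is correct with probability $o(1)$.*

*Proof.* We follow the second moment argument of Cullina et al. (2018). Relabel so that $\pi=\mathrm{id}$. Let $E_{ij}$ be the event that transposing $i$ and $j$ does not decrease the likelihood. With $\bar\Phi$ the standard normal tail,
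$$p=\mathbb P(E_{12})=\mathbb E\,\bar\Phi\big(\|U_1-U_2\|/\sqrt2\big).$$
The event $\|U_1-U_2\|^2>8\log K$ contributes at most $K^{-2}\le\Psi/2$ to $\Psi$, for large $K$. Since $\bar\Phi(t)\ge c\,e^{-t^2/2}/(1+t)$, it follows that $p\ge c'\Psi/\sqrt{\log K}$.

Bound the indicator of each event by the square root of its likelihood ratio. Lemma 1 then gives
$$\mathbb P(E_{12}\cap E_{13})\le\mathbb E\big[k(U_1-U_2)\,k(U_2-U_3)\,k(U_3-U_1)\big]\le\Psi^{3/2}.$$
Events for disjoint pairs are independent. The number $J$ of events $E_{ij}$ that occur therefore satisfies
$$\frac{\operatorname{Var}J}{(\mathbb EJ)^2}=O\Big(\frac1{K^2p}+\frac{\Psi^{3/2}}{Kp^2}\Big)=O(K^{-\varepsilon}\log K).$$
Since $\mathbb EJ\to\infty$, we get $J\to\infty$ in probability. The Bayes rule, with uniform tie-breaking, succeeds with probability at most $\mathbb E[1/(1+J)]\to0$. ∎

### S1.2 Proof of Theorem 1

After permuting $X$ and replacing $\Sigma$ by $\Sigma_{\pi_S}$, we may take the truth to be the identity. This does not change $\sum_\rho\mathcal A(\rho)$. Write $\lambda=\lambda_{\max}(\Sigma)$.

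Suppose that $\pi$ moves $m$ points. The matrix $(I\pm\Pi_\pi)^\top(I\pm\Pi_\pi)$ has spectrum in $[0,4]$ and trace at least $2mB$. By concavity, $\log(1+at/4)\ge(t/4)\log(1+a)$ for $t\in[0,4]$ and $a\ge0$. Hence
$$\mathbb E\exp\big(-a\|X\pm\Pi_\pi X\|^2/8\big)\le(1+a)^{-mB/4}. \tag{9}$$
At most $K^m$ permutations move $m$ points.

**(a)** Fix a wrong pair $(\pi,\rho)$, condition on $X$, and put $u=\Pi_\pi X$. Let $p$ be the true density of $Y$, and let $p_t$ be the density of $\mathcal N(tu,\Sigma_\rho)$. The pair is selected with probability at most $\int\sqrt{p\,\sup_tp_t}$. Since $\log p_t$ is quadratic in $t$,
$$\sup_t\sqrt{p_t}=\frac{\int\sqrt{p_t}\,dt}{\int\exp(-t^2u^\top\Sigma_\rho^{-1}u/4)\,dt}.$$
The formula for the affinity of two Gaussian laws gives
$$\int\sqrt{p\,p_t}\le\mathcal A(\rho)\exp\big(-\|\beta X-tu\|^2/(8\lambda)\big).$$
Integrating in $t$ bounds the selection probability by
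$$\sqrt{2\kappa}\,\mathcal A(\rho)\exp\big(-\min_t\|\beta X-tu\|^2/(8\lambda)\big).$$
Since $\|u\|=\|X\|$,
$$\min_t\|X-tu\|^2\ge\|X\|^2-|\langle X,u\rangle|=\tfrac12\min_\pm\|X\pm u\|^2 .$$

Put $x=K(1+\gamma_0/2)^{-B/4}$ and $a_S=\sum_{\rho\ne\mathrm{id}}\mathcal A(\rho)$. We may assume that $x\le1/2$ and $a_S\le1$, since otherwise the claimed bound exceeds one. By (9), the error probability is at most
$$\sqrt{2\kappa}\Big[\Big(1+2\sum_{m\ge2}x^m\Big)(1+a_S)-1\Big]\le\sqrt{2\kappa}\,(8x^2+a_S).$$

**(b)** An error implies that $\|Y\pm\beta\Pi_\pi X\|\le\|Y-\beta X\|$ for some sign and some $\pi\ne\mathrm{id}$. Given $X$, this event has probability at most $\exp(-\gamma_0\|X\pm\Pi_\pi X\|^2/8)$. Put $x=K(1+\gamma_0)^{-B/4}$. If $x\le1/2$, then (9) bounds the error by $2\sum_{m\ge2}x^m\le4x^2$. Otherwise $4x^2>1$.

**(c)** A test between two laws with affinity $a$ has worst-case error at least $a^2/4$. Changing $\pi_S$ from the identity to $\rho$ gives affinity $\mathcal A(\rho)$. Changing $\pi_X$ by a transposition $\pi$ gives affinity at least
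$$\mathbb E\exp\big(-\kappa\gamma_0\|X-\Pi_\pi X\|^2/8\big)=(1+\kappa\gamma_0)^{-B/2}.$$

**(d)** The eigenvalues $t_j$ of $\Sigma^{-1/2}\Sigma_\rho\Sigma^{-1/2}$ have product one and lie in a fixed compact subset of $(0,\infty)$. Thus
$$-\log\mathcal A(\rho)=\tfrac12\sum_j\log\frac{1+t_j}{2\sqrt{t_j}}\asymp\sum_j(t_j-1)^2\asymp\|\Sigma_\rho-\Sigma\|_F^2 .$$
For fixed $c>0$, we have $B\log(1+c\beta^2)\to\infty$ if and only if $B\beta^2\to\infty$. Now apply (a) and (c). ∎

### S1.3 Proof of Theorem 2

For (b), subtract the revealed term from $Y$ and apply Proposition 3 with $U_i=x_i$ or $U_i=v_i$. Here $\Psi=(1+\gamma_t)^{-B/2}$.

For (a), the hypothesis says that $q\le K^{-1-\varepsilon}$. We first show that least squares makes few errors, then that it estimates $(\beta,w)$ uniformly well, and finally that it makes no errors. Put
$$\delta=\min\Big\{\frac\varepsilon{50},\frac\alpha{5d}\Big\},\qquad m_0=K^{1-\delta},\qquad\ell_m=2\delta\max\{m,m_0\}\log K .$$
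We write $X_i$ and $f(s_i)$ for the vectors $(X_{bi})_b$ and $(f(s_{bi}))_b$.

**Step 1: Discretization.** With high probability, $\|X\|\ge1$ and all $|X_{bi}|$ and $|Z_{bi}|$ are at most $\log K$. The minimum in (2) is then at most $\|Z\|^2\le K^{1+o(1)}$. It follows that $|\hat\beta|\le K^{C}$ for a constant $C$.

By Lemma 3, the set $[-K^C,K^C]\times\mathcal F$ has a $K^{-2\delta}$-net $\mathcal M$ in the supremum norm with $\log|\mathcal M|\le K^{1/2}$. For $\vartheta=(\beta',f)\in\mathcal M$ and a candidate $(\pi,\rho)$, put
$$e_i=y_i-\beta'X_{\pi(i)}-f(s_{\rho(i)}),\qquad\lambda_i=\tfrac12\big(\|z_i\|^2-\|e_i\|^2\big).$$
Rounding $(\hat\beta,\hat f)$ to the net changes the objective by at most $K^{1-2\delta+o(1)}$. The rounded minimizer therefore satisfies
$$\sum_i\lambda_i\ge-m_0. \tag{10}$$

**Step 2: Uniform bounds.** For rows of type $X$, $S$ and $XS$, let $(\theta,\nu)$ equal $(1,1)$, $(1,1)$ and $(1-\eta,2)$ respectively, with $\eta$ from Proposition 1. In the same three cases, let $p_i$ be the density of $y_i$ given $s_i$, given $X_i$, or unconditionally, evaluated at $y_i$. Define
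$$I_i=\log\frac{\phi_\theta(z_i)}{p_i},\qquad I_i'=\log\frac{\phi_\theta(e_i)}{p_i},$$
so that $\theta\lambda_i=I_i'-I_i$. We use three moment bounds.

First, a correct row has $\mathbb E\,e^{\lambda_i/2}=e^{-\Delta(\vartheta)}$. With $a=\beta'-\beta$,
$$\Delta(\vartheta)=\sum_b\Big[\tfrac12\log\Big(1+\frac{a^2}4\Big)-\log\mathbb E\exp\Big(-\frac{(f-w)^2(s_{b1})}{8+2a^2}\Big)\Big]. \tag{11}$$

Second, Cauchy–Schwarz gives $\mathbb E\,e^{-I_i/2}\le c_{1-\theta}(U)$, where $U=x_1$, $v_1$ or $u_1$ according to the type. By (3), (4) and Proposition 1, this is at most $q^{\nu/2}$.

Third, call a set $H$ of rows of one type, with prescribed donors, *acyclic* if it can be ordered so that no row is a donor of a later row. For such a set, $\mathbb E\prod_{i\in H}e^{I_i'}=1$. Indeed, the variables of the first row occur in no other factor. Given the other rows and the variables conditioned on in $p_i$, its own factor has mean $\int\phi_\theta=1$. Induction completes the argument.

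Since $\binom Km\le(eK^\delta)^{\max\{m,m_0\}}$, we have $\sum_m3\cdot2^m\binom Km|\mathcal M|e^{-\ell_m}\to0$. Also, $H$ has at most $K^{\nu|H|}$ choices of donors. By Markov's inequality, the following bounds hold with high probability. They hold simultaneously for all $\vartheta$, all candidates with wrong set $A$ of size $m$, and all $H\subseteq A$ of one type:
$$\sum_{i\notin A}\lambda_i\le-2(K-m)\Delta(\vartheta)+2\ell_m, \tag{12}$$
$$\sum_{i\in H}I_i\ge(1+\varepsilon)\nu|H|\log K-2\ell_m, \tag{13}$$
$$\sum_{i\in H}I_i'\le\nu|H|\log K+\ell_m\qquad\text{if $H$ is acyclic.} \tag{14}$$

**Step 3: Few errors.** Order the rows of one type arbitrarily. Color them with three colors so that each differs from its earlier donors. Each color class is acyclic. If the type has $m'$ rows, then (13), (14) and $4/5\le\theta\le1$ show that its $\lambda_i$ sum to at most $-\varepsilon m'\log K+\frac{25}4\ell_m$.

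Adding the three types and (12), we find for $m\ge m_0$ that
$$\sum_i\lambda_i\le-\varepsilon m\log K+21\ell_m\le-8\delta m\log K .$$
This contradicts (10) for large $K$. Hence $(\hat\pi,\hat\rho)$ has $m<m_0$ wrong rows.

**Step 4: Uniform accuracy.** Since $\lambda_i\le\|z_i\|^2/2$, (10) gives $\sum_{i\notin A}\lambda_i\ge-K^{1-\delta+o(1)}$. By (12), the rounded minimizer has $\Delta(\vartheta)\le K^{-\delta+o(1)}$. By (11), both $a^2$ and $\mathbb E\min\{1,(f-w)^2(s_{b1})\}$ are at most $K^{-\delta+o(1)}$, for every $b$.

Let $\zeta=\min\{1,\|f-w\|_\infty\}$. By Hölder continuity, $|f-w|\ge\zeta/2$ on a fraction at least $c(\zeta/M)^{d/\alpha}$ of some cell. Therefore $\zeta^{2+d/\alpha}\le K^{-\delta+o(1)}$. Undoing the rounding, there is a constant $c_1>0$ such that
$$|\hat\beta-\beta|\max_{b,i}|X_{bi}|+\|\hat f-w\|_\infty\le K^{-c_1}.$$

**Step 5: No errors.** Compare the minimizer with $(\mathrm{id},\mathrm{id},\hat\beta,\hat f)$. The correct rows cancel. On the wrong rows, the triangle inequality gives
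$$\Big(\sum_{i\in A}\|y_i-u_i'\|^2\Big)^{1/2}\le\Big(\sum_{i\in A}\|z_i\|^2\Big)^{1/2}+2K^{-c_1}\sqrt{mB}.$$
Squaring yields $D(\hat\pi,\hat\rho)\ge-mK^{-c_1+o(1)}$. By Proposition 2, $m=0$ with high probability. ∎

### S1.4 Proof of Theorem 3

By Kolmogorov's continuity theorem and Fernique's theorem, the $\alpha$-Hölder norm of $W$ on a cube of side three has a Gaussian tail. Cover the cells by $K^{o(1)}$ such cubes, so that any two points within distance one share a cube. A union bound shows that all these norms are $O(\sqrt{\log K})$ with high probability. Hence $W\in\mathcal F$ with high probability.

Let $F_b=-2\log\psi_b(1)$, computed from $W/\tau$. Then $B\log(1+\gamma_S)=\sum_bF_b$. The $F_b$ are identically distributed, and Jensen's inequality gives
$$0\le F_b\le\tau^{-2}L^{-d}\int_{\mathcal D_b}W^2 .$$
They are therefore bounded in $L^2$, uniformly in $L$.

Suppose that $L$ is fixed. A stationary Gaussian field whose covariance vanishes at infinity is mixing. Hence $\operatorname{Cov}(F_b,F_{b'})\to0$ as the cells separate, and $B^{-1}\sum_bF_b\to\mathbb EF_1$ in $L^2$ as $B\to\infty$. The limit is positive, since otherwise $W$ would be constant on a cell and $C$ would be constant.

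Suppose that $L\to\infty$. The values of $W$ at four independent uniform points of a cell are asymptotically independent $\mathcal N(0,\sigma^2)$ variables. Computing the first two moments shows that $\psi_1(1)\to(1+\sigma^2/\tau^2)^{-1/2}$ in probability. By uniform integrability, $F_1\to\log(1+\sigma^2/\tau^2)$ in $L^1$.

In both cases,
$$B\log(1+\gamma_S)=B\log(1+\bar\gamma)+o_{\mathbb P}(B+\log K).$$
So each hypothesis stated with $\bar\gamma$ implies, with high probability, the same hypothesis with $\gamma_S$ and $\varepsilon/2$. Theorem 2 allows arbitrary sequences $w$ and therefore holds uniformly over them. Applying it conditionally on $W$ completes the proof. ∎

### S1.5 Known Technical Lemmas

**Lemma 1 (Finner 1992).** *Let $F_1,\dots,F_m$ be nonnegative functions of finitely many independent random elements. If each element occurs in at most two of the functions, then $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^2)^{1/2}$.*

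**Lemma 2 (Sharp Nash inequality; Carlen and Loss 1993).** *For $f\in L^1(\mathbb R)\cap H^1(\mathbb R)$,*
$$\|f\|_2^6\le\frac{27}{16\pi^2}\,\|f'\|_2^2\,\|f\|_1^4 .$$

**Lemma 3 (Kolmogorov–Tikhomirov; van der Vaart and Wellner 1996, Theorem 2.7.1).** *For $0<\zeta\le M$, the $\alpha$-Hölder ball of radius $M$ on $[0,1]^d$ has a $\zeta$-net in the supremum norm whose log-cardinality is at most $C_{d,\alpha}(M/\zeta)^{d/\alpha}$.*
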